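# Optimal dimension-independent error rates for scrambled mixed sequences in Brownian bridge pricing of the geometric Asian option

Claude

*Autonomous unpublished manuscript*

**Abstract**

The randomized mixed method samples the leading variables of an integrand with scrambled points and the remaining ones by Monte Carlo. Ökten, Tuffin and Burago tested it on the geometric Asian call with the Brownian bridge construction. In this paper we determine how accurate the method can be on that problem when the point set and the number of scrambled coordinates are arbitrary. We assume equal weights, normal variates generated by inversion, and Owen's or Matoušek's scrambling in bases that do not depend on the sample size $N$. The best root mean square error that holds uniformly in the number of monitoring dates is then $N^{-3/4+o(1)}$ for the price and $N^{-2/3+o(1)}$ for the pathwise delta. The lower bounds hold for every point set and every strike. The upper bounds are attained, for $N$ a power of two, by an explicit modification of the Halton points. We also show that a different randomization prices the option with error $O(N^{-4/5+\varepsilon})$.

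*Key words:* Hybrid-Monte Carlo, Scrambling, Lower bounds, Option pricing

## 1 Introduction

A mixed sequence uses quasi-Monte Carlo (QMC) points for a few important variables and Monte Carlo (MC) points for the rest [1,2]. Ökten, Tuffin and Burago [3] gave a discrepancy bound and a central limit theorem for such sequences. The discrepancy bound was refined by Gnewuch [4] and by Aistleitner and Hofer [5]. In the experiments of [3], scrambled $(0,d)$-sequences padded by MC are applied to a geometric Asian option with 256 or 1024 dates, and several values of $d$ are compared. We ask how much can be gained on this problem by the best choice of both $d$ and the points.

Let $G$ be the geometric mean of Black–Scholes prices $S_0,\dots,S_s$ at equally spaced times in $[0,T]$. Let $F>0$ be the strike, $r$ the interest rate and $\sigma>0$ the volatility. Write $\Phi$ and $\varphi$ for the standard normal distribution function and density. If the path is generated linearly from the variates $z_j=\Phi^{-1}(x_j)$, then $\log(G/F)$ equals

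$$t(x)=a_0+\sum_{j=1}^s a_jz_j,\qquad a_0=\log(S_0/F)+(r-\sigma^2/2)T/2 .$$

Up to constant factors, the price and the delta are the integrals over $(0,1)^s$ of $f_1=g_1(t)$ and $f_0=g_0(t)$, where

$$g_1(t)=(e^t-1)_+,\qquad g_0(t)=e^t\,1_{\{t>0\}} .$$

For the Brownian bridge, $s$ is a power of two, and summing the tent functions over the dates gives

$$a_1=\frac{\sigma\sqrt T}{2},\qquad a_j=\frac{s}{s+1}\,\sigma\sqrt T\,2^{-3l/2-2}\quad(2^l<j\le 2^{l+1}). \tag{1}$$

We consider all estimators built as follows:

1. Choose $1\le d\le s$ and any points $q^{(1)},\dots,q^{(N)}\in[0,1)^d$, with repetitions allowed.
2. Apply Owen's scrambling [6] in base $b_j$ to the $j$th coordinates, independently for each $j$, to obtain $\tilde q^{(i)}$.
3. Draw independent uniform vectors $X^{(i)}\in(0,1)^{s-d}$, and compute, for $\nu=0$ or $1$,

$$\hat I=\frac1N\sum_{i=1}^N f_\nu(\tilde q^{(i)},X^{(i)}). \tag{2}$$

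The estimator is unbiased, and we denote its variance by $V$. In prime bases, Matoušek's random linear scrambling with a digital shift [7] gives each pair of points the same law as Owen's. It therefore gives the same $V$.

For discontinuous and unbounded integrands of this type, He [8], extending He and Wang [9], bounded the mean error of scrambled nets by $O(N^{-1/2-1/(4s-2)+\varepsilon})$. This exponent tends to the MC exponent as $s$ grows. Griebel, Kuo and Sloan [10] showed that all ANOVA terms of a continuously monitored option can be smooth under the Brownian bridge, and suggested this as a reason for the success of QMC. Rates close to $N^{-1}$ are known once the integrand is changed by integrating out one variable [11,12]. Lower bounds for the variance are known for scrambled $(0,m,s)$-nets and smooth integrands [13]. We know of no earlier determination of the best rate over all scrambled point sets for an option payoff.

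In Section 2 we fix $s\ge3$ and the bases, and assume that $a_1,\dots,a_s$ are nonzero. We prove that no estimator (2) has an error exponent above $3s/(4s-3)$ for the price, or above $2s/(3s-1)$ for the delta. In Section 3 we attain the limiting exponents $3/4$ and $2/3$, up to $\varepsilon$, for the Brownian bridge with constants independent of $s$. In Section 4 we show that another randomization passes the limit $3/4$.

## 2 A lower bound for the variance of the randomized mixed estimator

For $k\in\mathbb N_0^s$, a *box of level* $k$ is a product of $b_j$-adic intervals of lengths $b_j^{-k_j}$. There are $B_k=\prod_j b_j^{k_j}$ such boxes. Inequalities between levels, strict or not, are meant in every coordinate.

Let $E_{j,m}$ average the variable $x_j$ over the $b_j$-adic intervals of length $b_j^{-m}$, and put $E_{j,-1}=0$. Define

$$E_k=\prod_jE_{j,k_j},\qquad \Delta_k=\prod_j(E_{j,k_j}-E_{j,k_j-1}),\qquad \sigma_k^2=\|\Delta_kf_\nu\|^2,$$

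where $\|\cdot\|$ is the $L^2$ norm. The $\Delta_k$ are mutually orthogonal projections, of rank $m_k=B_k\prod_{j:k_j>0}(1-1/b_j)$. They also act on the empirical measure $\mu$ of the points $q^{(i)}$: the function $E_k\mu$ equals $B_k\mu(P)$ on each box $P$ of level $k$.

Let $L(d)=E\,\mathrm{Var}(f_\nu\mid x_1,\dots,x_d)$, the limiting variance in [3, Theorem 7]. Conditioning on the scrambled points and applying Owen's variance formula gives

$$V=\frac{L(d)}N+\sum_{k\in\mathbb N_0^d\setminus\{0\}}\sigma_k^2\,\frac{\|\Delta_k\mu\|^2}{m_k}, \tag{3}$$

where $k$ is extended by zeros in $\sigma_k$. The formula holds for arbitrary points and square integrable integrands; see [14], and [15, Section 2.3] for unequal bases.

In this section $s\ge3$ and $a_1,\dots,a_s\neq0$. Reflecting a variable does not change $\sigma_k$, so we take these coefficients positive. Positive constants $c,C$, and those implied by $\asymp$, may depend on $s$, the $a_j$, the $b_j$ and $\varepsilon$. They never depend on $N$ or the points.

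We need two lower bounds for $\sigma_k$. The first comes from the upper corner of the cube.

**Lemma 1** *If $\kappa=\max_jk_j$ exceeds a certain constant, then $\sigma_k^2\ge cB_k^{-1}\kappa^{-s}$.*

**Proof.** Let $\lambda(f)$ be the value of $\Delta_kf$ on $\prod_j[1-b_j^{-k_j},1)$, so that $\sigma_k^2\ge\lambda(f_\nu)^2/B_k$. The functional $\lambda$ annihilates constants and is a tensor product of univariate functionals $\lambda_j$. Write $f_\nu=e^t-\nu+w$, where $|w|\le1_{\{t\le0\}}$.

Let $\psi=\exp(a_j\Phi^{-1})$. If $k_j=0$, then $\lambda_j\psi\ge1$. Otherwise, with $u=b_j^{1-k_j}$,

$$\begin{aligned}\lambda_j\psi&=\int_0^1\big[\psi(1-uv/b_j)-\psi(1-uv)\big]dv\\&\ge a_j\int_{1/4}^{1/2}\big[\Phi^{-1}(1-uv/2)-\Phi^{-1}(1-uv)\big]dv\ \ge\ ck_j^{-1/2}.\end{aligned}$$

The last step uses $\varphi(\Phi^{-1}(1-y))\le Cy\sqrt{\log(1/y)}$ for $y\le1/2$. Hence $\lambda(e^t)\ge c\kappa^{-s/2}$.

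Now take $j$ with $k_j=\kappa$. The functional $\lambda$ is a signed sum of at most $2^s$ averages over boxes $\prod_i[1-u_i,1)$ with $u_j\le2^{1-\kappa}$. On each of them, $t$ is stochastically larger than

$$a_0+a_j\Phi^{-1}(1-2^{1-\kappa})+\sum_{i\ne j}a_iZ_i,$$

where the $Z_i$ are independent standard normal variables. Thus $|\lambda(w)|\le Ce^{-c\kappa}$, which is at most $\lambda(e^t)/2$ for large $\kappa$. ■

The second bound comes from the surface $t=0$. It must cover boxes whose sides have very different lengths.

**Lemma 2** *There is $h_0>0$ such that, if $b_j^{-k_j}\le h\le h_0$ for all $j$, then*

$$\sigma_k^2\ge c\,h^{2\nu+1-2s}B_k^{-2}.$$

**Proof.** Put $\eta_j=b_j^{-k_j}$ and relabel the variables so that $\eta_1\ge\dots\ge\eta_s$. There are only finitely many labelings. Since $s\ge3$, there is $x^*$ with $t(x^*)=0$ and $x^*_{s-1},x^*_s>1/2$. Fix a closed cube $\Omega\subset(0,1)^s$, centered at $x^*$, on which these two inequalities hold.

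Let $P\subset\Omega$ be a box of level $k-(1,\dots,1)$ with upper vertex $y$. Let $\lambda_j$ be the mean over $[y_j-\eta_j,y_j)$ minus the mean over $[y_j-2\eta_j,y_j-\eta_j)$, and put $\lambda_P=\bigotimes_j\lambda_j$. The kernels of the $\lambda_P$ are orthogonal, lie in the range of $\Delta_k$, and have squared norm $2^sB_k$. Therefore

$$\sigma_k^2\ge 2^{-s}B_k^{-1}\sum_P\lambda_P(f_\nu)^2. \tag{4}$$

*Choice of a scale.* Let $\delta$ be a small constant, to be fixed before $h_0$. Put $i_0=\lceil(s-\nu)/2\rceil$, so that $1\le i_0\le s-1$. One of the intervals $(\delta^{2m+2}\eta_{i_0},\delta^{2m}\eta_{i_0})$, $0\le m<s$, contains no $\eta_j$. For this $m$, let $\rho=\delta^{2m+1}\eta_{i_0}$ and $i=\#\{j:\eta_j>\rho\}$. Then $i\ge i_0$ and

$$\rho\le\delta\eta_j\ \ (j\le i),\qquad \eta_j\le\delta\rho\ \ (j>i),\qquad s-i\le i+\nu .$$

Call $P$ *active* if $\rho\le t(y)\le2\rho$.

*The contribution of an active box.* On $P$ substitute $w_j=a_j(\Phi^{-1}(y_j)-z_j)$. Then $w_j\asymp y_j-x_j$ and $t(x)=t(y)-\sum_jw_j$. The Jacobians are $J_j(w)=a_j^{-1}\varphi(\Phi^{-1}(y_j)-w/a_j)$.

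The integrand vanishes unless $\sum_jw_j<2\rho$. For small $\delta$ this forces $y_j-x_j<\eta_j$ for all $j\le i$. So applying $\lambda_1,\dots,\lambda_i$ to $f_\nu$ gives

$$(\eta_1\cdots\eta_i)^{-1}\,\Psi\Big(t(y)-\sum_{j>i}w_j\Big),\qquad \Psi(u)=\int_{[0,\infty)^i}g_\nu\Big(u-\sum_{j\le i}w_j\Big)\prod_{j\le i}J_j(w_j)\,dw .$$

For small $\delta$ the argument of $\Psi$ stays in $[\rho/2,2\rho]$.

Rescaling $w$ by $u$ shows that $\Psi(u)=u^{i+\nu}\Theta(u)$ for $u>0$. Here $\Theta$ is smooth on $[0,1]$, its derivatives are bounded uniformly in $y\in\Omega$, and $\Theta(0)\ge c$. Since $s-i\le i+\nu$, we get $\Psi^{(s-i)}(u)\ge cu^{\nu+2i-s}$ for small $u$.

For $j>i$ we write $\lambda_j\psi=\int\psi'T_j$, where $T_j\ge0$ is a tent function with integral $\eta_j$. As $-\partial w_j/\partial x_j\ge c$, it follows that

$$\lambda_P(f_\nu)\ge c\rho^\nu\prod_{j\le i}\frac\rho{\eta_j}\prod_{j>i}\frac{\eta_j}\rho. \tag{5}$$

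*The number of active boxes.* We claim that there are at least $c\rho B_k$ of them. Restrict $(y_1,\dots,y_{s-1})$ to a small fixed neighborhood of $(x_1^*,\dots,x_{s-1}^*)$. For given $y_1,\dots,y_{s-2}$, the equation $t=\rho$ defines a curve $y_s=\gamma(y_{s-1})$. The box is active whenever $0\le y_s-\gamma(y_{s-1})\le c_1\rho$, where $c_1$ is independent of $\delta$.

If $i<s$ and $\delta$ is small, this range contains at least $c\rho/\eta_s$ grid values of $y_s$, which proves the claim.

If $i=s$, then $\eta_{s-1}\asymp\eta_s\asymp\rho$, because $i_0\le s-1$. Along the curve,

$$\gamma'=-\frac{a_{s-1}\varphi(z_s)}{a_s\varphi(z_{s-1})},\qquad \frac{d\log|\gamma'|}{dz_{s-1}}=z_{s-1}+\frac{a_{s-1}}{a_s}z_s\ge c .$$

Hence the function $n\mapsto\gamma(nb_{s-1}\eta_{s-1})/(b_s\eta_s)$ has a second derivative of constant sign and size $\asymp\rho$, on an interval of length $\asymp1/\rho$. By van der Corput's second derivative estimate [16, Chapter 1, Theorem 2.7], its normalized Weyl sum at any fixed nonzero frequency is $O(\rho^{1/2})$. By the Erdős–Turán inequality, the discrepancy modulo one of its values tends to zero with $\rho$, uniformly in $y_1,\dots,y_{s-2}$.

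So, for small $h_0$, a fixed positive proportion of these values lie at most $c_1\rho/(b_s\eta_s)$ below an integer. This gives at least $c\eta_sB_k\ge c\rho B_k$ active boxes.

*Conclusion.* By (4), (5) and the count, $\sigma_k^2\ge cW(\rho)\ge cW(\eta_{i_0})$, where

$$W(u)=u^{2\nu+1}\prod_j\min(u/\eta_j,\eta_j/u)^2 .$$

For $u>\eta_{i_0}$ the continuous function $W$ is piecewise a multiple of $u^{2\nu+1+4i'-2s}$, with $i'\le i_0-1\le(s-\nu-1)/2$. These exponents are negative. Thus $W(\eta_{i_0})\ge W(h)=h^{2\nu+1-2s}B_k^{-2}$. ■

The next lemma concerns the points alone. It finds an imbalance at levels that exceed a prescribed level in all coordinates at once, which is where Lemma 2 applies.

**Lemma 3** *Let $\mu$ be the empirical measure of $N$ points in $[0,1)^s$, with $N$ sufficiently large. Let $B_\ell\le N^2$ and $Q=\|E_\ell\mu\|^2$. Then there is $k>\ell$ such that*

$$B_k\le NQ(\log N)^C,\qquad \sum_{\ell<k'\le k}\|\Delta_{k'}\mu\|^2\ge\frac{B_k}{N(\log N)^C}.$$

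**Proof.** Write $D_k=E_k\mu$. At each of the $N$ points we have $D_k\ge B_k/N$. For any two levels,

$$\int\frac{D_kD_{k'}}{D_{k\vee k'}D_{k\wedge k'}}\,d\mu\le1, \tag{6}$$

where $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum. This is the usual computation behind the submodularity of entropy. The factors $B$ cancel. Each box of level $k\vee k'$ is the intersection of a unique pair $P,P'$ of levels $k,k'$, contained in a common box $P''$ of level $k\wedge k'$. So the integral is at most

$$\sum_{P'':\,\mu(P'')>0}\ \sum_{P,P'\subset P''}\frac{\mu(P)\mu(P')}{\mu(P'')}=1.$$

Let $\mathcal K=\{k:B_k\le N^4\}$, so that $|\mathcal K|\le(1+4\log_2N)^s$, and put $\Lambda=4|\mathcal K|^2$. Call one of the points *good* if, at that point,

$$D_\ell\le4Q\quad\text{and}\quad D_kD_{k'}\le\Lambda D_{k\vee k'}D_{k\wedge k'}\ \text{ for all }k,k'\in\mathcal K.$$

Since $\int D_\ell\,d\mu=Q$, Markov's inequality and (6) show that the good points have mass at least $1/2$.

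Fix a good point, evaluate all densities there, and put $A=2^{s+1}\Lambda$. Starting from $\ell$, raise the first coordinate of the level until the density first reaches $A$ times its starting value. Then do the same with the second coordinate, starting from the new level and the new value, and so on. Each stage ends because $D_k\ge B_k/N$. A single step in coordinate $j$ multiplies the density by at most $b_j$. The final level $k>\ell$ therefore satisfies

$$B_k\le ND_k\le4NQA^s\,b_1\cdots b_s .$$

This is the first required bound. As $Q\le B_\ell\le N^2$, it also gives $k\in\mathcal K$ for large $N$.

For $u\subset\{1,\dots,s\}$, let $D(u)$ be the density at the level that equals $k$ on $u$ and $\ell$ elsewhere. If $u$ is a proper subset and $j$ is the least index outside $u$, goodness gives

$$\frac{D(u\cup\{j\})}{D(u)}\ge\frac1\Lambda\,\frac{D(\{1,\dots,j\})}{D(\{1,\dots,j-1\})}\ge2^{s+1}.$$

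Hence $D(u)\le2^{-s-1}D_k$ for every proper subset $u$. The function

$$H_k=\prod_j(E_{j,k_j}-E_{j,\ell_j})\mu=\sum_{\ell<k'\le k}\Delta_{k'}\mu$$

thus takes the value $\sum_u(-1)^{s-|u|}D(u)\ge D_k/2$ at our point.

Some $k$ is produced by good points of total mass at least $1/(2|\mathcal K|)$. Both $H_k$ and $D_k$ are constant on boxes of level $k$. Summing over the boxes $P$ that contain these points gives

$$\|H_k\|^2\ge\frac14\sum_PB_k\,\mu(P)^2\ge\frac{B_k}{8N|\mathcal K|}.\qquad ■$$

The three lemmas now give the lower bound. Lemma 1 penalizes point sets that form clusters, and Lemmas 2 and 3 penalize those that do not.

**Theorem 4** *Fix $s\ge3$, a number $a_0$, nonzero $a_1,\dots,a_s$, bases $b_1,\dots,b_s$, and $\varepsilon>0$. There is $N_0$ such that, for $N\ge N_0$, every $d\le s$ and every choice of $N$ points, the estimator (2) satisfies*

$$\sqrt V\ge N^{-\frac{3s}{4s-3}-\varepsilon}\ \ \text{if }\nu=1,\qquad \sqrt V\ge N^{-\frac{2s}{3s-1}-\varepsilon}\ \ \text{if }\nu=0 .$$

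**Proof.** If $d<s$, then $V\ge L(s-1)/N$ with $L(s-1)>0$, which is enough. So let $d=s$, and assume $\varepsilon\le1/2$.

For $h\le h_0$, let $\ell(h)$ be the least level with $b_j^{-\ell_j}\le h$ for all $j$. Then $B_{\ell(h)}\asymp h^{-s}$. Put

$$Q(h)=\|E_{\ell(h)}\mu\|^2=\sum_{k\le\ell(h)}\|\Delta_k\mu\|^2.$$

The finitely many levels excluded from Lemma 1 contribute at most $C$, since $\|\Delta_k\mu\|^2\le B_k$. For the other levels, Lemma 1 gives $\sigma_k^2/m_k\ge ch^{2s}\log^{-s}(2/h)$. By (3),

$$Q(h)\le C\big(1+Vh^{-2s}\log^s(2/h)\big). \tag{7}$$

Suppose also that $h\ge N^{-1/s}$, and take $k$ from Lemma 3 with $\ell=\ell(h)$. For $\ell<k'\le k$, Lemma 2 gives $\sigma_{k'}^2/m_{k'}\ge ch^{2\nu+1-2s}B_k^{-3}$. Hence

$$V\ge\frac{h^{2\nu+1-2s}}{N^3Q(h)^2(\log N)^C}. \tag{8}$$

*The price.* Take $h=N^{-3/(4s-3)}$, which is at least $N^{-1/s}$. If $V>h^{2s}$ we are done. Otherwise (7) gives $Q(h)\le C\log^sN$. Since $N^{-3}=h^{4s-3}$, inequality (8) gives $V\ge h^{2s}(\log N)^{-C}$, as required.

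*The delta.* Let $\pi(h)=Q(h)/B_{\ell(h)}$. This is the sum of $\mu(P)^2$ over the boxes of level $\ell(h)$, so $\pi(h)\ge1/N$. Choose a constant $K$ with $\sum_jb_j\le K^\varepsilon$, and put $\ell=\ell(h)$ and $k=\ell(h/K)$. Let $k^{(j)}$ be $k$ with its $j$th entry replaced by $\ell_j$.

Every $k'\le k$ satisfies either $k'>\ell$, or $k'\le k^{(j)}$ for some $j$. In the first case $\sigma_{k'}^2\ge ch$ by Lemma 2, so these levels contribute at most $CVB_k/h$ to $Q(h/K)$. In the second case, the levels $k'\le k^{(j)}$ contribute

$$\|E_{k^{(j)}}\mu\|^2\le B_{k^{(j)}}\pi(h)\le b_jB_k\pi(h)/K.$$

Thus $\pi(h/K)\le K^{\varepsilon-1}\pi(h)+CV/h$. Iterating $i$ times,

$$\frac1N\le K^{-i(1-\varepsilon)}\pi(h)+\frac{CVK^i}h .$$

Take $h=N^{-2/(3s-1)}$. Again we may assume $V\le h^{2s}$, and then $\pi(h)\le Ch^s\log^sN$ by (7). Let $i\ge0$ be the least integer for which the first term is at most $1/(2N)$. Since $1\le Nh^s\le N^{1/3}$, we have $K^i\le CN^{1+\varepsilon}h^s$. Therefore

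$$V\ge cN^{-2-\varepsilon}h^{1-s}=cN^{-\varepsilon}h^{2s}.\qquad ■$$

Inequality (8) also shows that in high dimensions the usual point sets fall well short of these exponents.

**Corollary 5** *In the setting of Theorem 4, let $d=s$, and let the star discrepancy of the points be at most $(\log N)^A/N$ for a fixed $A$. Then $\sqrt V\ge N^{-1/2-(2\nu+1)/(2s)-\varepsilon}$ for large $N$.*

**Proof.** With $h=N^{-1/s}$, each box of level $\ell(h)$ contains at most $1+2^s(\log N)^A$ points. So $Q(h)\le(\log N)^C$, and (8) gives the result. ■

Table 1 lists the resulting limits on $\alpha$ in an error bound $O(N^{-\alpha})$. They are asymptotic, and we do not estimate $N_0$.

**Table 1.** Upper limits for the error exponent, rounded up

| $s$ | Price, low discrepancy | Price, any points | Delta, low discrepancy | Delta, any points |
|---|---|---|---|---|
| 8 | 0.688 | 0.828 | 0.563 | 0.696 |
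| 32 | 0.547 | 0.768 | 0.516 | 0.674 |
| 256 | 0.506 | 0.753 | 0.502 | 0.668 |
| 1024 | 0.502 | 0.751 | 0.501 | 0.667 |

## 3 A mixed estimator with the optimal rate

From now on $s\ge2$ is a power of two, the $a_j$ are given by (1), and $b_j=p_j$ is the $j$th prime. Constants may depend on $a_0$, $a_1$ and the exponents $\theta,\varepsilon$ below, but not on $s$, $d$ or $N$. By (1),

$$a_j\le Cj^{-3/2},\qquad \sum_{j\ge2}a_j^2\le a_1^2/3 .$$

Let $\phi_p$ be the radical inverse function in base $p$. For $n=2^m$ and $N=nM$, we use the points

$$q^{(i,l)}=\Big(\frac{i+\phi_2(l)}n,\ \phi_3(l),\dots,\phi_{p_d}(l)\Big),\qquad0\le i<n,\quad0\le l<M. \tag{9}$$

Each of $M$ Halton points is thus replaced by $n$ points on a line in the first coordinate direction. This is an equal-weight form of preintegration [11,12]. Performing that integration numerically is also the idea of Bayer, Ben Hammouda and Tempone [17].

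We first estimate the cost of padding.

**Lemma 6** *We have $L(d)\le Cd^{-\nu-1}$. If $d\le s/2$, then also $L(d)\ge cd^{-\nu-1}$.*

**Proof.** Let $\tau^2=\sum_{j>d}a_j^2$. Then $\tau\le C/d$, and $\tau\ge c/d$ if $d\le s/2$. We have

$$2L(d)=E\big(g_\nu(Y+\tau Z)-g_\nu(Y+\tau Z')\big)^2,$$

where $Y,Z,Z'$ are independent, $Z$ and $Z'$ are standard normal, and $Y$ is normal with mean $a_0$ and variance in $[a_1^2,4a_1^2/3]$.

For $\nu=1$ this is of order $\tau^2$, because $1_{\{t>0\}}\le g_1'(t)\le e^t$. For $\nu=0$, write $g_0=g_1+1_{\{t>0\}}$, a sum of nondecreasing functions. The two arguments have opposite signs with probability of order $\tau$, so the expectation is of order $\tau$. ■

For $0<\theta<1$ define $\|\psi\|_\theta^2=\sum_kB_k^\theta\|\Delta_k\psi\|^2$. This Hilbert norm is multiplicative on tensor products. A bar will denote integration over $x_1$. Fix a smooth function $\chi$ that equals $0$ on $[0,1/3]$ and $1$ on $[2/3,1]$, and split $f_1=u+v$ with

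$$u=\chi(x_1)(e^t-1),\qquad v=\big(1_{\{t>0\}}-\chi(x_1)\big)(e^t-1).$$

The proof of the next lemma starts with a univariate estimate under Owen's boundary growth condition [18]; compare Liu [19].

**Lemma 7** *We have $\|u\|_\theta\le C$ and $\|\bar f_\nu\|_\theta\le C$.*

**Proof.** Put $\eta=(1-\theta)/4$, and suppose that $|\psi'(x)|\le A\min(x,1-x)^{-1-\eta}$ on $(0,1)$. Approximate $\psi$ by its means on $B$ equal intervals.

An interval at distance $i/B$ from the nearer endpoint, with $i\ge1$, contributes at most $A^2B^{-3}(i/B)^{-2-2\eta}$ to the squared error. The end intervals contribute at most $CA^2B^{2\eta-1}$, because $|\psi(x)-\psi(1/2)|\le CA\min(x,1-x)^{-\eta}$. In any base $b$ we therefore have $\|\Delta_{k+1}\psi\|^2\le CA^2b^{-k(1-2\eta)}$. Summing over $k$ gives, with $C$ independent of $b$,

$$\|\psi\|_\theta^2\le\Big|\int\psi\Big|^2+CbA^2 .$$

This applies to $\psi=\exp(w\Phi^{-1})$, with $A=C|w|$, for complex $w$ of bounded real part. Let $R=\sum_{j\ge2}a_jz_j$. Since $p_ja_j^2\le Cj^{-3/2}$, for $|\mathrm{Re}\,\zeta|\le2$ we obtain

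$$\|e^{\zeta R}\|_\theta^2\le\prod_{j\ge2}\big(e^{4a_j^2}+C|\zeta|^2j^{-3/2}\big)\le C\exp(C|\zeta|^{4/3}). \tag{10}$$

The univariate estimate also applies to $\chi$ and $\chi\exp(a_1\Phi^{-1})$. Together with (10) at $\zeta=1$, this bounds $\|u\|_\theta$.

Laplace inversion on the line $\zeta=2+\mathrm i\omega$ gives

$$\bar f_\nu=\frac1{2\pi}\int_{\mathbb R}\frac{e^{a_0\zeta+a_1^2\zeta^2/2}}{\zeta^\nu(\zeta-1)}\,e^{\zeta R}\,d\omega .$$

The fraction is $O(e^{-a_1^2\omega^2/2})$. Minkowski's inequality and (10) now bound $\|\bar f_\nu\|_\theta$. ■

**Lemma 8** *For fixed $x_2,\dots,x_s$, the function $x_1\mapsto v$ is continuous, piecewise smooth, and zero near $0$ and $1$. The total variation $Y$ of its derivative satisfies $EY^2\le C$.*

**Proof.** The kink is at $z_1=z^*=-(a_0+R)/a_1$, and $e^t=e^{a_1(z_1-z^*)}$. Put $Z=\max(|z^*|,1)$. Then $v=0$ for $|z_1|>Z$.

The derivative $\partial v/\partial x_1=\varphi(z_1)^{-1}\partial v/\partial z_1$ has one jump, of size $a_1/\varphi(z^*)$. Elsewhere its derivative in $z_1$ is at most $CZe^{2a_1Z+Z^2/2}$ in absolute value. Thus $Y^2\le Ce^{CZ+Z^2}$. The expectation is bounded because $z^*$ is normal with mean $-a_0/a_1$ and variance at most $1/3<1/2$. ■

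**Theorem 9** *Under the Brownian bridge construction, the estimator (2) with the points (9) satisfies*

$$V\le\frac{L(d)}N+C\log(d+1)\Big(\frac1{M^{1+\theta}}+\frac1{Nn^{\nu+1}}\Big). \tag{11}$$

*In particular, let $N$ be a power of two, let $n$ be the largest power of two not exceeding $N^{1/(\nu+3)}$, and let $d=\min(s,n)$. Then, uniformly in $s$,*

$$\sqrt V\le CN^{-3/4+\varepsilon}\ \ \text{if }\nu=1,\qquad\sqrt V\le CN^{-2/3+\varepsilon}\ \ \text{if }\nu=0 .$$

**Proof.** Let $\mu_H$ be the empirical measure of the first $M$ Halton points. Any $B_k$ consecutive Halton points put one point in each box of level $k$. So $E_k\mu_H$ is a constant plus $B_k/M$ times the indicator of a union of at most $\min(M,B_k)$ boxes. For $k\ne0$ this gives

$$\frac{\|\Delta_k\mu_H\|^2}{m_k}\le\frac\Gamma M\min\Big(1,\frac{B_k}M\Big),\qquad\Gamma=\prod_{j\le d}\frac{p_j}{p_j-1}\le C\log(d+1), \tag{12}$$

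where the last bound is Mertens' theorem. The logarithmic bound for Halton gain coefficients is due to Owen and Pan [15].

The set (9) has a compressed copy of the Halton set in each of $n$ strips. Hence $\|\Delta_k\mu\|^2/m_k$ obeys (12) when $k_1=0$, and vanishes when $1\le k_1\le m$. When $k_1>m$, it equals $1/n$ times the Halton value at $(k_1-m,k_2,\dots,k_d)$, so it is at most $\Gamma N^{-1}\min(1,B_k/N)$.

Insert these bounds in (3), use $\min(1,y)\le y^\theta$, and split $f_\nu=u+(f_\nu-u)$ at the levels with $k_1>m$. This gives

$$V\le\frac{L(d)}N+\frac{\Gamma\|\bar f_\nu\|_\theta^2}{M^{1+\theta}}+\frac{2\Gamma\|u\|_\theta^2}{N^{1+\theta}}+\frac{2\Gamma}N\big\|(1-E_{1,m})(f_\nu-u)\big\|^2 .$$

For $\nu=1$ the last squared norm is at most $C/n^2$, since $|\partial v/\partial x_1|\le Y$ by Lemma 8. For $\nu=0$ we have $f_0-u=v+1_{\{t>0\}}$. The indicator has a single jump in $x_1$, so the squared norm is at most $C/n$. Lemma 7 now gives (11).

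The final assertion follows from Lemma 6 and $L(s)=0$, on taking $\theta$ close to $1$. ■

The upper and lower bounds match for every polynomial budget of scrambled coordinates.

**Corollary 10** *For $0\le\beta\le\infty$ let*

$$e_\nu(N,\beta)=\sup_s\ \inf_{d\le\min(s,N^\beta)}\ \inf_{q^{(1)},\dots,q^{(N)}}\sqrt V ,$$

*with the Brownian bridge construction and the bases $p_j$. Here $\beta=\infty$ means that only $d\le s$ is required. As $N\to\infty$ through powers of two,*

$$e_1(N,\beta)=N^{-\min(3/4,\ 1/2+\beta)+o(1)},\qquad e_0(N,\beta)=N^{-\min(2/3,\ (1+\beta)/2)+o(1)}.$$

*No other choice of bases independent of $N$ gives larger exponents.*

**Proof.** For the upper bounds, use (11) and Lemma 6, with $n$ as in Theorem 9 and $d=\min(s,n,\lfloor N^\beta\rfloor)$. Theorem 4, with $s$ fixed but arbitrarily large, gives the limits $3/4$ and $2/3$. For finite $\beta$, the other limits follow from $V\ge L(d)/N$ and Lemma 6 with $s\ge2N^\beta$. Neither lower bound requires particular bases. ■

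## 4 Randomization

Scrambling the points (9) moves the $n$ points of a line independently within their strips. This causes the last term of (11). We can instead keep the points equally spaced. Let $(\xi_l,y_l)$, $0\le l<M$, be scrambled $d$-dimensional Halton points, with first coordinate $\xi_l$. With independent padding as before, put

$$\hat I'=\frac1N\sum_{l=0}^{M-1}\sum_{i=0}^{n-1}f_1\Big(\frac{i+\xi_l}n,\ y_l,\ X^{(i,l)}\Big).$$

This is again an unbiased estimator with equal weights.

**Theorem 11** *Let $N$ be a power of two, let $n$ be the largest power of two not exceeding $N^{1/5}$, and let $d=\min(s,\lceil N^{3/10}\rceil)$. Under the Brownian bridge construction, $\hat I'$ has root mean square error at most $CN^{-4/5+\varepsilon}$, uniformly in $s$.*

**Proof.** Define $\mathcal A\psi(\xi,\cdot)=n^{-1}\sum_{i<n}\psi((i+\xi)/n,\cdot)$. As in (3),

$$\mathrm{Var}(\hat I')=\frac{L(d)}N+\sum_{k\in\mathbb N_0^d\setminus\{0\}}\|\Delta_k\mathcal Af_1\|^2\,\frac{\|\Delta_k\mu_H\|^2}{m_k}.$$

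The operator $\mathcal A$ is a contraction in $L^2$. It fixes the components with $k_1=0$, annihilates those with $1\le k_1\le m$, and lowers $k_1$ by $m$ in the others. So it is also a contraction for $\|\cdot\|_\theta$. Write

$$\mathcal Af_1=(\mathcal Au+\bar f_1-\bar u)+(\mathcal Av-\bar v).$$

The first part has bounded $\theta$-norm by Lemma 7. By Lemma 8, the $j$th Fourier coefficient of $v$ in $x_1$ is at most $Y/(2\pi j)^2$ in modulus. Only nonzero multiples of $n$ survive in $\mathcal Av-\bar v$, so $\|\mathcal Av-\bar v\|^2\le Cn^{-4}$. By (12),

$$\mathrm{Var}(\hat I')\le\frac{L(d)}N+C\log(d+1)\Big(\frac1{M^{1+\theta}}+\frac1{Mn^4}\Big).$$

Since $M\asymp n^4\asymp N^{4/5}$, the result follows from Lemma 6 and $L(s)=0$, on taking $\theta$ close to $1$. ■

We have $4/5>3s/(4s-3)$ whenever $s>12$. For each fixed $s=16,32,\dots$, the estimator $\hat I'$ is therefore asymptotically more accurate, by a power of $N$, than every estimator (2) of the price in fixed bases.

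## 5 Conclusions

We determined the best dimension-independent rates of the scrambled mixed method for the Brownian bridge example of [3]. The exponents are $3/4$ for the price and $2/3$ for the delta. To attain them, about $N^{1/4}$ and $N^{1/3}$ scrambled coordinates, respectively, are necessary and sufficient. For 256 dates the best price exponent lies between $0.75$ and $0.753$, while scrambled low-discrepancy points cannot exceed $0.506$.

The results are asymptotic and count evaluations of the payoff. The lower bound does not cover shift randomizations, importance sampling, or changes to the integrand, and Theorem 11 shows that a restriction on the randomization is needed. We have not found the exact exponent for a fixed number of dates, or the best exponent over all randomizations.

## References

[1] J. Spanier, Quasi-Monte Carlo methods for particle transport problems, in: Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing, Lecture Notes in Statistics 106, Springer, 1995, pp. 121–148.

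[2] G. Ökten, A probabilistic result on the discrepancy of a hybrid-Monte Carlo sequence and applications, Monte Carlo Methods Appl. 2 (1996) 255–270.

[3] G. Ökten, B. Tuffin, V. Burago, A central limit theorem and improved error bounds for a hybrid-Monte Carlo sequence with applications in computational finance, J. Complexity 22 (2006) 435–458.

[4] M. Gnewuch, On probabilistic results for the discrepancy of a hybrid-Monte Carlo sequence, J. Complexity 25 (2009) 312–317.

[5] C. Aistleitner, M. Hofer, Probabilistic error bounds for the discrepancy of mixed sequences, Monte Carlo Methods Appl. 18 (2012) 181–200.

[6] A. B. Owen, Randomly permuted $(t,m,s)$-nets and $(t,s)$-sequences, in: Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing, Lecture Notes in Statistics 106, Springer, 1995, pp. 299–317.

[7] J. Matoušek, On the $L_2$-discrepancy for anchored boxes, J. Complexity 14 (1998) 527–556.

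[8] Z. He, Quasi-Monte Carlo for discontinuous integrands with singularities along the boundary of the unit cube, Math. Comp. 87 (2018) 2857–2870.

[9] Z. He, X. Wang, On the convergence rate of randomized quasi-Monte Carlo for discontinuous functions, SIAM J. Numer. Anal. 53 (2015) 2488–2503.

[10] M. Griebel, F. Y. Kuo, I. H. Sloan, The ANOVA decomposition of a non-smooth function of infinitely many variables can have every term smooth, Math. Comp. 86 (2017) 1855–1876.

[11] A. Griewank, F. Y. Kuo, H. Leövey, I. H. Sloan, High dimensional integration of kinks and jumps: smoothing by preintegration, J. Comput. Appl. Math. 344 (2018) 259–274.

[12] Z. He, On the error rate of conditional quasi-Monte Carlo for discontinuous functions, SIAM J. Numer. Anal. 57 (2019) 854–874.

[13] K. Basu, R. Mukherjee, Asymptotic normality of scrambled geometric net quadrature, arXiv:1601.05842.

[14] A. B. Owen, Monte Carlo variance of scrambled net quadrature, SIAM J. Numer. Anal. 34 (1997) 1884–1910.

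[15] A. B. Owen, Z. Pan, Gain coefficients for scrambled Halton points, arXiv:2308.08035.

[16] L. Kuipers, H. Niederreiter, Uniform Distribution of Sequences, Wiley, New York, 1974.

[17] C. Bayer, C. Ben Hammouda, R. Tempone, Numerical smoothing with hierarchical adaptive sparse grids and quasi-Monte Carlo methods for efficient option pricing, Quant. Finance 23 (2023) 209–227.

[18] A. B. Owen, Halton sequences avoid the origin, SIAM Rev. 48 (2006) 487–503.

[19] Y. Liu, Randomized quasi-Monte Carlo and Owen's boundary growth condition: a spectral analysis, arXiv:2405.05181.
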